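# One martingale measure for all initial capitals in the problem of optimal investment in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramkov and Schachermayer showed that the dual value function, if everywhere finite, is an infimum over equivalent martingale measures. Thus, for each initial capital, an incomplete market is worth almost as much as one of its fictitious completions. Under the same assumption we determine how much capital is lost when *one* completion has to serve *all* initial capitals. For capitals in $[1,R]$, the worst-case factor over all models and utility functions is exactly $1+\log R$. On the half-line the answer is an integral test. A logarithmic loss already occurs with one continuous stock and relative risk aversion confined to any given nondegenerate subinterval of $(0,1)$. We then give a necessary and sufficient condition on the utility function $U$ for the factor to be bounded uniformly over capitals and models. The same condition governs the use of one portfolio for all capitals. If relative risk aversion is monotone, it says that $U'(x)$ is comparable to $x^{-a}+x^{-b}$ for some $a,b>0$.

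*Key words and phrases.* Utility maximization, incomplete markets, duality theory, fictitious completion, lower bounds.

## 1. Introduction and main results

Our setting is that of Kramkov and Schachermayer [9, 10]. A *model* has a bond of constant price and finitely many stocks. The stock prices form a semimartingale $S$ on $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$, where $\mathcal F_0$ is trivial and $\mathcal F=\mathcal F_T$. Let $\mathcal X$ be the set of nonnegative processes of the form $1+\int H\,dS$. Let $\mathcal Y$ be the set of nonnegative semimartingales $Y$ with $Y_0=1$ such that $XY$ is a supermartingale for each $X\in\mathcal X$. Let $\mathcal M$ be the set of probabilities $\mathbb Q\sim\mathbb P$ under which all elements of $\mathcal X$ are local martingales.

A *utility function* is a strictly increasing, strictly concave $C^1$ function $U:(0,\infty)\to\mathbf R$ with $U'(0+)=\infty$ and $U'(\infty)=0$. We put
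$$V(y)=\sup_{x>0}[U(x)-xy],\qquad I=-V'=(U')^{-1}.$$
Then $-V$ is a utility function as well. Values at $0$ are defined as limits, and an expectation is $-\infty$ if the negative part is not integrable. The primal and dual value functions are
$$u(x)=\sup_{X\in\mathcal X}\mathbb E[U(xX_T)],\qquad v(y)=\inf_{Y\in\mathcal Y}\mathbb E[V(yY_T)].\tag{1}$$
We call the model *regular* (for $U$) if
$$\mathcal M\ne\varnothing\quad\text{and}\quad v(y)<\infty\ \text{ for all }y>0.\tag{2}$$
When $\mathcal M\neq\varnothing$, the second requirement holds if and only if $u$ is finite and $u(x)/x\to0$ as $x\to\infty$ ([10], Note 1).

Each $\mathbb Q\in\mathcal M$ defines a *fictitious completion* [6, 8], in which every claim can be bought at its $\mathbb Q$-expectation. Its value functions are
$$u_{\mathbb Q}(x)=\sup\{\mathbb E[U(g)]:g\ge0,\ \mathbb E_{\mathbb Q}[g]\le x\},\qquad v_{\mathbb Q}(y)=\mathbb E\Big[V\Big(y\frac{d\mathbb Q}{d\mathbb P}\Big)\Big].$$
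The definitions give
$$u(x)\le u_{\mathbb Q}(x)\le v_{\mathbb Q}(y)+xy.\tag{3}$$
We shall use the following known facts.

**THEOREM 1** ([9], Proposition 3.1; [10], Theorem 2, its proof, and Lemma 2). *In a regular model:*

1. *The functions $u$ and $v$ are finite and conjugate, and $u$ is strictly increasing. Both problems in* (1) *have solutions with strictly positive terminal values.*
2. *The set $\mathcal C=\{g:0\le g\le X_T\text{ for some }X\in\mathcal X\}$ is convex, closed and bounded in $\mathbf L^0$. So is the set $\mathcal D$ defined in the same way from $\mathcal Y$. The set $\mathcal M$ is stable under countable convex combinations.*
3. *The terminal value of each dual solution is an almost sure limit of densities of elements of $\mathcal M$, and*
$$v(y)=\inf_{\mathbb Q\in\mathcal M}v_{\mathbb Q}(y),\qquad y>0.\tag{4}$$

From (3), (4) and conjugacy we obtain
$$u(x)=\inf_{\mathbb Q\in\mathcal M}u_{\mathbb Q}(x),\qquad x>0.\tag{5}$$
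The nearly optimal measures in (4) and (5) depend on $y$ and $x$. This paper determines how far the two formulas can be made uniform.

The dependence is known to disappear in two situations. For power and logarithmic utilities the solutions of (1) do not depend on $x$ or $y$. If the model has a greatest dual element for second-order stochastic dominance, that element solves every dual problem; see Kramkov and Sîrbu [11] and Mostovyi, Sîrbu and Zariphopoulou [13]. Related exact results for portfolios are the mutual fund theorems [1, 15]. We are not aware of earlier bounds on the loss for general models and utilities. We ask:

1. How much additional capital does an agent in the true market need in order to match one fixed completion at every level of wealth?
2. For which utility functions does a constant factor suffice, whatever the model?

For the first question, let $\psi:(0,\infty)\to(0,\infty]$ be nondecreasing and consider the inequality
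$$u_{\mathbb Q}(x)\le u(\psi(x)),\tag{6}$$
which is regarded as true when $\psi(x)=\infty$.

**THEOREM 2.** *Put $J(\psi)=\int_0^\infty dx/\psi(x)$.*

1. *If $J(\psi)<1$, then for every utility function and every regular model there is $\mathbb Q\in\mathcal M$ that satisfies* (6) *for all $x>0$.*
2. *If $J(\psi)>1$, then there are a bounded utility function and a regular model with one bounded continuous stock in which every $\mathbb Q\in\mathcal M$ violates* (6) *for some $x$.*
3. *Let $0<\gamma_1<\gamma_2<1$. There are a $C^\infty$ utility function with*
$$\gamma_1\le-\frac{xU''(x)}{U'(x)}\le\gamma_2,\qquad x>0,$$
*and a regular model with one bounded continuous stock, with the following property. For every $\mathbb Q\in\mathcal M$ and every nondecreasing $\psi$ with $\int_1^\infty dx/\psi(x)=\infty$, inequality* (6) *fails for arbitrarily large $x$.*

PROOF. Items 2 and 3 are proved in Section 3. For item 1 we may assume $\psi\not\equiv\infty$. Choose $r>1$ with $r^2J(\psi)<1$. Put $z_n=\psi(r^n)$, and consider only those $n\in\mathbf Z$ for which $z_n<\infty$. By (5) and the strict monotonicity of $u$, there are $\mathbb Q_n\in\mathcal M$ with
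$$u_{\mathbb Q_n}(z_n/r)\le u(z_n).$$
The weights
$$\lambda_n=\frac{r(r^{n+1}-r^n)}{z_n}\le r^2\int_{r^{n-1}}^{r^n}\frac{dx}{\psi(x)}$$
have sum less than $1$. Let $\mathbb Q\in\mathcal M$ be the normalization of $\sum_n\lambda_n\mathbb Q_n$.

Suppose that $r^m\le x<r^{m+1}$ and $\psi(x)<\infty$, and let $g\ge0$ satisfy $\mathbb E[U(g)]>u(z_m)$. Then $\mathbb E_{\mathbb Q_n}[g]>z_n/r$ for all $n\le m$, so
$$\mathbb E_{\mathbb Q}[g]\ge\sum_{n\le m}\lambda_nz_n/r=r^{m+1}>x.$$
Hence $u_{\mathbb Q}(x)\le u(z_m)\le u(\psi(x))$. □

NOTE 1. Let $R\ge1$. Take $\psi(x)=K\max(x,1)$ for $x\le R$ and $\psi(x)=\infty$ for $x>R$. Then (6) holds for all $x$ if and only if
$$u_{\mathbb Q}(x)\le u(Kx),\qquad 1\le x\le R.$$
Since $J(\psi)=(1+\log R)/K$, this can always be achieved if $K>1+\log R$, and cannot always be achieved if $K<1+\log R$.

On the half-line, for each $\delta>0$, item 1 applies to a sufficiently large multiple of $(1+x)\log^{1+\delta}(e+x)$. In the model of item 3, every $\mathbb Q$ has $u_{\mathbb Q}(x)>u(x\log x)$ for arbitrarily large $x$. We do not treat the boundary case $J(\psi)=1$.

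The answer to the second question depends on the kernel $U'(xz)$.

**DEFINITION.** A function $\phi:(0,\infty)\to(0,\infty)$ has *finite rank* if there are $N\ge2$ and $\varepsilon\in(0,1)$ such that every matrix
$$m_{jk}=\alpha_j\beta_k\,\phi(x_jz_k),\qquad 1\le j,k\le N,\quad \alpha_j,\beta_k,x_j,z_k>0,\tag{7}$$
with unit diagonal has an off-diagonal entry of size at least $\varepsilon$.

Equivalently, the identity matrix of some size is not a limit of matrices (7). The next theorem is the main result of the paper.

**THEOREM 3.** *For a utility function $U$ the following are equivalent.*

1. *There is $K<\infty$ such that every regular model has a measure $\mathbb Q\in\mathcal M$ with*
$$u_{\mathbb Q}(x)\le u(Kx)\qquad\text{for all }x>0.\tag{8}$$
2. *There is $K<\infty$ such that every regular model has a wealth process $X\in\mathcal X$ with*
$$\mathbb E[U(KxX_T)]\ge u(x)\qquad\text{for all }x>0.\tag{9}$$
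3. *The function $U'$ has finite rank.*

*The equivalence persists if items* 1 *and* 2 *are restricted to models with one continuous stock.*

PROOF. We use Lemma 1, Theorem 5 and Propositions 1 and 2, which are proved below. If item 3 fails, Lemma 1 and Proposition 2 show that items 1 and 2 fail, already in models with one continuous stock.

Assume item 3. By Lemma 1, $I$ also has finite rank. Let $L$ be the larger of the constants that Theorem 5 attaches to $U'$ and to $I$.

First take $W=U$ and $\mathcal A=\mathcal C$. For each $y>0$, (4) provides a density $Z$ of an element of $\mathcal M$ such that $V^+(yZ)$ is integrable. For $g\in\mathcal C$ and $B\in\mathcal F$,
$$\mathbb E[U^+(xg)\mathbf 1_B]\le\mathbb E[V^+(yZ)\mathbf 1_B]+xy.$$
As $y$ is arbitrary, the uniform integrability required in Theorem 5 holds. The other hypotheses follow from Theorem 1. We obtain (9) with $K=2L$.

Next take $W=-V$, and let $\mathcal A\subset\mathcal D$ be the $\mathbf L^0$-closure of the densities of elements of $\mathcal M$. For $h\in\mathcal A$ we have $\mathbb E[h]\le1$ and $W^+(yh)\le|U(x)|+xyh$, with $x>0$ arbitrary. This again gives uniform integrability. By Theorem 1 the other hypotheses hold, with $w=-v$. Theorem 5 yields a strictly positive $h\in\mathcal A$ with $\mathbb E[V(2Lyh)]\le v(y)$ for all $y$.

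Proposition 1 now gives $\mathbb Q\in\mathcal M$ with $v_{\mathbb Q}(16Ly)\le v(y)$ for all $y$. By (3),
$$u_{\mathbb Q}(x)\le\inf_{y>0}[v(y)+16Lxy]=u(16Lx).\qquad\square$$

NOTE 2. The constant $K$ in Theorem 3 is common to all regular models. We do not characterize the weaker property in which $K$ may depend on the model. Item 3 of Theorem 2 shows that, for (8), even this weaker property can fail.

The last result makes the rank condition more explicit. We write $\phi\asymp\tilde\phi$ if $\phi/\tilde\phi$ lies between two positive constants on $(0,\infty)$.

**THEOREM 4.** *Let $U$ be a utility function.*

1. *If $U'(x)\asymp\sum_{i=1}^nP_i(\log x)\,x^{-\gamma_i}$ with real polynomials $P_i$ and real $\gamma_i$, then $U'$ has finite rank.*
2. *If $U'$ has finite rank, then there are $0<a\le b$ and $C<\infty$ such that*
$$\Big|\log\frac{U'(x)}{x^{-a}+x^{-b}}\Big|\le C\log(2+|\log x|),\qquad x>0.$$
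3. *If $U$ is $C^2$ and $-xU''(x)/U'(x)$ is monotone, then $U'$ has finite rank if and only if $U'(x)\asymp x^{-a}+x^{-b}$ for some $0<a\le b$. If $-xU''(x)/U'(x)$ is nondecreasing, this happens only when it is constant.*

The proof is given in Section 4.

NOTE 3. The marginal utilities
$$x^{-1/3}+x^{-2/3}\qquad\text{and}\qquad x^{-1/2}(9+\log^2x)$$
have finite rank. The marginal utilities
$$\frac1{x^{1/3}+x^{2/3}}\qquad\text{and}\qquad\frac{x^{-1/2}}{9+\log^2x}$$
do not. For the last one, use property (A) of Section 4 with $\tau=0$, $\ell=-1/2$ and $d$ large. Thus the logarithm in item 2 cannot be removed, and the converse of item 2 is false.

NOTE 4. Several ideas are borrowed. Mixing countably many martingale measures chosen at different scales is the device of Lemma 3 in [10]. After inversion of $\psi$, the integral $J$ has the form of the calibration integral of Dawid et al. [2], and logarithmic ratios of this kind are familiar from one-way trading [5]. The rank condition is a robust analogue of finite tropical rank [4]. The integral bounded in Lemma 2 is the total sensitivity of Langberg and Schulman [12]. Step 3 in Section 4 uses the argument of Hyers [7].

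## 2. The abstract version of the upper bound

The following statement covers the primal and the dual problem at once.

**THEOREM 5.** *Let $W$ be a utility function whose derivative $\phi$ has finite rank with constants $N,\varepsilon$, and put $L=N^2/\varepsilon$. Let $\mathcal A\subset\mathbf L^0_+$ be convex, closed and bounded in $\mathbf L^0$. Assume that, for each $x>0$, the family $\{W^+(xa):a\in\mathcal A\}$ is uniformly integrable and*
$$w(x)=\sup_{a\in\mathcal A}\mathbb E[W(xa)]$$
*is finite and attained at a strictly positive element. Then there is a strictly positive $a\in\mathcal A$ such that*
$$\mathbb E[W(2Lxa)]\ge w(x)\qquad\text{for all }x>0.$$

The proof needs two lemmas. The first puts the rank condition in a form that is symmetric in $U'$ and $I$. For $N\ge2$ and $M>1$, an *$(N,M)$-system* is a collection of positive numbers $(x_j,y_j,g_j,h_j)_{1\le j\le N}$ such that
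$$U'(x_jg_j)=y_jh_j,\qquad U'\Big(\frac{x_jg_k}M\Big)\le\frac{y_jh_k}M\quad\text{for }j\ne k.\tag{10}$$

**LEMMA 1.** *For a utility function $U$ the following are equivalent:*

(a) *for some $N$ and $M$ there is no $(N,M)$-system;*

(b) *$U'$ has finite rank;*

(c) *$I$ has finite rank.*

*If they hold, there is $C>1$ such that both $\phi=U'$ and $\phi=I$ satisfy*
$$\phi(x/2)\le C\phi(x),\qquad x>0.\tag{11}$$

PROOF. Since $U'(s)\le t$ is equivalent to $I(t)\le s$, condition (a) is unchanged when $U$ is replaced by $-V$. It therefore suffices to show that (a) implies (11) for $I$, and that (a) is equivalent to (b).

Suppose that (11) fails for $I$. Then for each $\Lambda>1$ there is $\xi$ with $U'(\xi)\le2U'(\Lambda\xi)$. Fix $N$ and $M$, and put $g_1=1$. Given $g_j$, choose first $x_j$ and then $g_{j+1}>g_j$ so that
$$U'(x_j/M)\le2U'(x_jg_j),\qquad U'(x_jg_{j+1}/M)\le(2M)^{-N}U'(x_jg_j).$$
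Set $h_j=(2M)^{-j}$ and $y_j=U'(x_jg_j)/h_j$. Then
$$y_jh_k/M=(2M)^{j-k}U'(x_jg_j)/M.$$
The choice of $x_j$ gives the inequality in (10) for $k<j$, and the choice of $g_{j+1}$ gives it for $k>j$. So (a) fails. Hence (a) implies (11) for $I$ and, by symmetry, for $U'$.

Assume (a). By (11) there is $C_M\ge1$ with $U'(x/M)\le C_MU'(x)$ for all $x$. Suppose that a matrix (7) for $U'$ has unit diagonal and all other entries below $1/(MC_M)$. Then $g_k=z_k$, $y_j=1/\alpha_j$ and $h_k=1/\beta_k$ define an $(N,M)$-system, which is impossible. This proves (b).

Conversely, for an $(N,M)$-system the matrix $U'(x_jg_k)/(y_jh_k)$ has unit diagonal, and its other entries are at most $1/M$. Under (b) this is impossible for $M>1/\varepsilon$. □

**LEMMA 2.** *Let $\phi$ be continuous, decreasing and of finite rank with constants $N,\varepsilon$. Let $\nu$ be a nonzero measure on $(0,\infty)$ such that $\chi(x)=\int\phi(xz)\,\nu(dz)$ is finite for all $x>0$. Then*
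$$\Gamma(z)=\sup_{x>0}\frac{\phi(xz)}{\chi(x)}\qquad\text{satisfies}\qquad\int\Gamma\,d\nu\le\frac{N^2}\varepsilon.$$

PROOF. The function $\chi$ is continuous, so the supremum may be taken over rational $x$. By monotone convergence it is enough to treat the maximum $\Gamma_F$ over a finite set $F$ of values of $x$. Put $s=\int\Gamma_F\,d\nu\in[1,|F|]$.

Draw $z_1,\dots,z_N$ independently from the probability $\Gamma_F\,d\nu/s$. Let $x_j$ be the smallest element of $F$ at which the maximum defining $\Gamma_F(z_j)$ is attained. The random matrix
$$m_{jk}=\frac{\phi(x_jz_k)}{\chi(x_j)\Gamma_F(z_k)}$$
has the form (7) and unit diagonal. Its off-diagonal entries therefore sum to at least $\varepsilon$. For $j\neq k$ the variables $x_j$ and $z_k$ are independent, so $m_{jk}$ has mean $1/s$. Hence $\varepsilon\le N^2/s$. □

PROOF OF THEOREM 5. We first treat finitely many capitals $x_1,\dots,x_n$, with strictly positive maximizers $a_1,\dots,a_n$. For $\theta\in\mathbf R^n_+$ put
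$$F_j(\theta)=\mathbb E\Big[W\Big(x_j\sum_i\theta_ia_i\Big)\Big]\in[-\infty,\infty).$$
These functions are concave, and upper semicontinuous by Fatou's lemma. Consider the problem
$$\text{minimize }\sum_i\theta_i\quad\text{subject to}\quad F_j(\theta)\ge w(x_j),\quad 1\le j\le n.$$
All constraints hold strictly near $(2,\dots,2)$, and $\theta=0$ is not feasible. So there is a minimizer $\theta^*\ne0$. Put
$$K=\sum_i\theta_i^*,\qquad b=\sum_i\theta_i^*a_i>0.$$
We claim that $K\le L$.

Apply the Kuhn–Tucker theorem ([14], Theorems 28.1 and 28.2) on the convex set where all $F_j$ are finite. It gives $\lambda_j\ge0$ such that $\theta^*$ minimizes $\sum_i\theta_i-\sum_j\lambda_jF_j(\theta)$ on this set, and $F_j(\theta^*)=w(x_j)$ whenever $\lambda_j>0$.

By Lemma 1, $\phi$ satisfies (11). Hence
$$z\phi(z/2)\le C^2z\phi(2z)\le C^2[W(2z)-W(z)].$$
It follows that $b\phi(x_jb/2)$ is integrable. Thus $t\mapsto F_j(t\theta^*)$ is finite near $t=1$ and may be differentiated under the expectation there.

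Put $\chi(z)=\sum_j\lambda_jx_j\phi(x_jz)$. We differentiate the Lagrangian along $t\theta^*$, and take its right derivative in each coordinate by monotone convergence. This gives
$$\mathbb E[\chi(b)b]=K,\qquad\mathbb E[\chi(b)a_i]\le1,\quad1\le i\le n.\tag{12}$$
In particular, the measure $\nu=\sum_j\lambda_jx_j\delta_{x_j}$ is nonzero. Let $\Gamma$ be the corresponding function of Lemma 2.

If $\lambda_j>0$, then $\mathbb E[W(x_jb)]=\mathbb E[W(x_ja_j)]$. Concavity of $W$ and (12) yield
$$\mathbb E[\phi(x_jb)b]\le\mathbb E[\phi(x_jb)a_j]\le\Gamma(x_j)\,\mathbb E[\chi(b)a_j]\le\Gamma(x_j).$$
Multiplying by $\lambda_jx_j$ and summing, we get $K\le\int\Gamma\,d\nu\le L$, as claimed. Consequently $b^n=b/K$ belongs to $\mathcal A$ and
$$\mathbb E[W(Lx_jb^n)]\ge w(x_j),\qquad1\le j\le n.$$

Now let $(x_j)_{j\ge1}$ enumerate the positive rationals. By [3], Lemma A1.1, and the assumptions on $\mathcal A$, there are elements of $\operatorname{conv}(b^n,b^{n+1},\dots)$ that converge almost surely to some $b^\infty\in\mathcal A$. Concavity, uniform integrability and Fatou's lemma give
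$$\mathbb E[W(Lxb^\infty)]\ge w(x)$$
for rational $x$. The inequality extends to all $x>0$, because the left side is nondecreasing and the finite concave function $w$ is continuous. Take $a=(b^\infty+a_1)/2$. □

In the dual problem, the element given by Theorem 5 need not be the density of a martingale measure. The following uniform counterpart of Proposition 1 in [10] replaces it by one.

**PROPOSITION 1.** *Assume that $I$ has finite rank. Let $h>0$ be a limit in probability of densities of elements of $\mathcal M$, and assume $\mathbb E[V(yh)]<\infty$ for all $y>0$. Then there is $\mathbb Q\in\mathcal M$ such that*
$$v_{\mathbb Q}(8y)\le\mathbb E[V(yh)]\qquad\text{for all }y>0.$$

PROOF. Since $\mathbb E[h]\le1$, the variables $V(yh)$ are integrable. Put $\chi(y)=\mathbb E[hI(yh)]$. By convexity,
$$y\chi(2y)\le\mathbb E[V(yh)]-\mathbb E[V(2yh)]<\infty.\tag{13}$$
Apply Lemma 2 to $\phi=I$ and $\nu(dz)=\mathbb E[h;\,h\in dz]$. The variable $G=h\Gamma(h)$ is integrable, and $hI(yh)\le\chi(y)G$ for all $y$.

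With $C$ as in (11), choose densities $Z_n$ of elements of $\mathcal M$ such that
$$\mathbb E[G\mathbf 1_{\{Z_n<h/2\}}]\le2^{-n-1}C^{-n},\qquad n\ge1.$$
Let $\mathbb Q\in\mathcal M$ have density $Z=\sum_n2^{-n}Z_n$. The sets $B_n=\{Z<2^{-n-1}h\}$ decrease to a null set, and $B_n\subset\{Z_n<h/2\}$.

Outside $B_1$ we have $V(8yZ)\le V(2yh)$. On $B_n\setminus B_{n+1}$ we have $8Z\ge2^{1-n}h$, and therefore
$$V(8yZ)-V(2yh)\le2yh\,I(2^{1-n}yh)\le2yC^n\chi(2y)G.$$
Summing over $n$ gives $v_{\mathbb Q}(8y)\le\mathbb E[V(2yh)]+y\chi(2y)$. Now use (13). □

## 3. The lower bounds

The incomplete models below are all of one type. An index $k$ is revealed before any trading can take place, and afterwards the agent can multiply her capital by about $g_k$. A completion also lets her move capital between the values of $k$.

**LEMMA 3.** *Let $(p_k)$ be a finite or infinite strictly positive probability vector, let $g_k\ge2$, and let $0<\eta<1$. There is a model with one bounded continuous stock and $\mathcal M\ne\varnothing$ such that, for every utility function,*
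$$u(x)\le\sum_kp_kU(xg_k).\tag{14}$$
*Moreover, for each $\mathbb Q\in\mathcal M$ there is a strictly positive probability vector $(\sigma_k)$ such that*
$$u_{\mathbb Q}(x)\ge(1-\eta)\sum_kp_kU(\xi_kg_k)+\eta U(\delta)\tag{15}$$
*whenever $\xi_k\ge0$, $\delta\ge0$ and $\sum_k\sigma_k\xi_k+\delta\le x$.*

PROOF. Let $B$ be a Brownian motion on $[0,2]$ under a measure $\mathbb Q^0$, with its augmented filtration. Let $\kappa$ be a function of $B_1$ with law $(p_k)$. Choose constants $c_k$ so that the event $A=\{B_2-B_1>c_\kappa\}$ satisfies $\mathbb Q^0[A|\mathcal F_1]=1/g_\kappa$. Define
$$S_t=1+\mathbb Q^0[A|\mathcal F_t]-\mathbb Q^0[A|\mathcal F_{t\wedge1}],$$
$$\frac{d\mathbb P}{d\mathbb Q^0}=D=(1-\eta)g_\kappa\mathbf 1_A+\frac{\eta g_\kappa}{g_\kappa-1}\mathbf 1_{A^c}.$$
The process $S$ is a continuous $\mathbb Q^0$-martingale with values in $[1/2,2]$, so $\mathbb Q^0\in\mathcal M$. We have $0<D\le g_\kappa$ and $\mathbb E_{\mathbb Q^0}[D|\mathcal F_1]=1$. Hence $\mathbb P[\kappa=k]=p_k$ and $\mathbb P[A|\mathcal F_1]=1-\eta$.

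As $S$ is constant on $[0,1]$, every $X\in\mathcal X$ has $X_1=1$. Thus
$$\mathbb E[X_2|\mathcal F_1]=\mathbb E_{\mathbb Q^0}[DX_2|\mathcal F_1]\le g_\kappa,$$
and Jensen's inequality gives (14).

Under any $\mathbb Q\in\mathcal M$ the bounded process $S\in\mathcal X$ is a martingale, so $\mathbb Q[A|\mathcal F_1]=1/g_\kappa$. Put $\sigma_k=\mathbb Q[\kappa=k]$. The claim $\xi_\kappa g_\kappa\mathbf 1_A+\delta\mathbf 1_{A^c}$ has $\mathbb Q$-expectation at most $\sum_k\sigma_k\xi_k+\delta$. This gives (15). □

If there are finitely many indices, (14) implies $u(x)/x\to0$. The model is then regular for every utility function.

PROOF OF THEOREM 2, ITEM 2. Approximating $J(\psi)$ by lower Riemann sums, we find $0=x_0<x_1<\dots<x_N$ and finite numbers $z_1<\dots<z_N$ such that
$$z_k>\psi(x_k),\qquad\sum_{k=1}^N\frac{x_k-x_{k-1}}{z_k}>1.\tag{16}$$
Put $z=2z_N$ and $g_k=z/z_k$. Let $\xi^j_k=z_k$ for $k\le j$ and $\xi_k^j=0$ for $k>j$. Choose a strictly positive probability vector that decreases so fast that
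$$\sum_{k>j}p_k<p_j\Big(1-\frac{\psi(x_j)}{z_j}\Big),\qquad1\le j\le N.$$
Consider the $N$ inequalities
$$\sum_kp_kU(\psi(x_j)g_k)<(1-\eta)\sum_kp_kU(\xi^j_kg_k)+\eta U(0).\tag{17}$$
They hold for $\eta=0$ and $U(x)=\min(x,z)$. Indeed, the right side is then $z\sum_{k\le j}p_k$, while the left side is at most $z\sum_{k\ne j}p_k+zp_j\psi(x_j)/z_j$.

The bounded utility functions
$$(x^{-n}+z^{-n})^{-1/n}+\frac1n\,\frac{\sqrt x}{1+\sqrt x}$$
converge uniformly to $\min(x,z)$. So (17) holds for one of them and some $\eta>0$. Fix these choices and take the model of Lemma 3.

Let $\mathbb Q\in\mathcal M$, and put $s_j=\sum_{k\le j}\sigma_kz_k$. If $s_j\ge x_j$ for all $j$, then summation by parts, with $1/z_{N+1}=0$, gives
$$1=\sum_js_j\Big(\frac1{z_j}-\frac1{z_{j+1}}\Big)\ge\sum_jx_j\Big(\frac1{z_j}-\frac1{z_{j+1}}\Big)=\sum_j\frac{x_j-x_{j-1}}{z_j}.$$
This contradicts (16). Hence $s_j<x_j$ for some $j$. For this $j$, (14), (15) and (17) give $u_{\mathbb Q}(x_j)>u(\psi(x_j))$. □

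PROOF OF THEOREM 2, ITEM 3. Put
$$a=1-\gamma_2,\quad b=1-\gamma_1,\quad c=\frac{a+b}2,\quad\rho=\frac{b-a}4,\quad t_k=2k(k+1).$$
Let $F_0$ be the continuous function with $F_0(0)=0$, slope $b$ on the intervals $[t_k-k,t_k]$, $k\ge1$, and slope $a$ elsewhere. Since $t_k-t_{k-1}=4k$, these intervals fill at most a quarter of any interval $[t_k,t_k+d]$, $d>0$.

Let $F$ be the convolution of $F_0$ with a smooth probability density supported in $[-1,1]$. Then $a\le F'\le b$ and $|F-F_0|\le1$. Treating $d\le0$ and $d>0$ separately, we obtain
$$F(t_k+d)-F(t_k)\le cd-\rho|d|+2,\qquad d\ge-k.\tag{18}$$

Define $U(x)=\int_{-\infty}^{\log x}e^{F(t)}dt$. This is a $C^\infty$ utility function with relative risk aversion $1-F'(\log x)\in[\gamma_1,\gamma_2]$. It satisfies
$$U(0)=0,\qquad e^{F(\log x)}\le U(x)\le a^{-1}e^{F(\log x)}.$$
Take the model of Lemma 3 with
$$\eta=\tfrac12,\qquad g_k=e^{t_k-k},\qquad p_k=c_0e^{ck-F(t_k)},\qquad k\ge1.$$
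The normalizing constant $c_0>0$ exists because $F(t_k)\ge at_k-1$. By (14) and (18), for integers $j\ge1$,
$$u(e^j)\le\frac{c_0e^2}a\sum_ke^{cj-\rho|j-k|}\le C_1e^{cj},$$
where $C_1$ does not depend on $j$. As $c<1$, the model is regular.

Fix $\lambda\ge1$ with $c_0\lambda^a>2C_1$, and let $\mathbb Q\in\mathcal M$. Use (15) with $\xi_j=\lambda e^j$, all other $\xi_k=0$, and $\delta=0$. This gives
$$u_{\mathbb Q}(\lambda\sigma_je^j)\ge\tfrac12p_jU(\lambda e^{t_j})\ge\tfrac12c_0\lambda^ae^{cj}>u(e^j).\tag{19}$$

Suppose that (6) holds for all $x\ge x_*$, where $x_*>1$. For such $x$ we have $\psi(x)\ge x>1$, by (3). If in addition $\psi(x)\le e^j$, then (19) forces $x<\lambda\sigma_je^j$. Splitting the integral according to $e^{j-1}<\psi(x)\le e^j$, we conclude that
$$\int_{x_*}^\infty\frac{dx}{\psi(x)}\le\sum_{j\ge1}e^{1-j}\lambda\sigma_je^j=e\lambda<\infty.\qquad\square$$

It remains to prove the lower bound used in Theorem 3.

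**PROPOSITION 2.** *Let $U$ be a utility function and $K\ge1$. Let $N>K$ be an integer, and let $M$ be so large that*
$$\theta+\frac{N^2}M<1,\qquad\text{where }\ \theta=K\Big(\frac1N+\frac2M\Big).$$
*Assume that an $(N,M)$-system exists. Then there is a regular model with one continuous stock in which no $\mathbb Q\in\mathcal M$ satisfies* (8). *There is also such a model in which no $X\in\mathcal X$ satisfies* (9).

PROOF. Relations (10) are preserved if all $g_k$ are multiplied and all $x_j$ are divided by one positive constant. The same holds for $h_k$ and $y_j$. So we may scale $(g_k)$ as we wish, and then scale $(h_k)$ so that the numbers $p_k=1/(g_kh_k)$ sum to $1$.

Put $\xi^j_j=x_j$, and $\xi^j_k=x_j/M$ for $k\ne j$. Suppose that $0\le\zeta_k\le Nx_j$ for all $k$ and that $\zeta_j\le\theta x_j$. By concavity and (10),
$$p_j[U(\xi^j_jg_j)-U(\zeta_jg_j)]\ge(1-\theta)x_jy_j,$$
$$p_k[U(\zeta_kg_k)-U(\xi^j_kg_k)]\le\frac NMx_jy_j,\qquad k\ne j.$$
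Therefore
$$\sum_kp_kU(\zeta_kg_k)<\sum_kp_kU(\xi^j_kg_k).\tag{20}$$

For the first assertion, scale so that all $g_k\ge2$. By (20) there is $\eta\in(0,1)$ such that, for every $j$,
$$\sum_kp_kU(\theta x_jg_k)<(1-\eta)\sum_kp_kU(\xi^j_kg_k)+\eta U(x_j/M).$$
Take the model of Lemma 3. Given $\mathbb Q\in\mathcal M$, choose $j$ with $\sigma_j\le1/N$. Then
$$\sum_k\sigma_k\xi^j_k+\frac{x_j}M\le\frac{\theta x_j}K.$$
By (14) and (15), $u_{\mathbb Q}(\theta x_j/K)>u(\theta x_j)$. So (8) fails.

For the second assertion, scale so that $\sum_k1/g_k=1$. Let $B$ be a Brownian motion on $[0,1]$ under $\mathbb Q^0$, with its augmented filtration, and let $S_t=\exp(B_t-t/2)$. Let $\kappa$ be a function of $B_1$ with $\mathbb Q^0[\kappa=k]=1/g_k$, and put $d\mathbb P/d\mathbb Q^0=1/h_\kappa$. Then $\mathbb P[\kappa=k]=p_k$. The model is complete, and it is regular because $h_\kappa$ takes finitely many values.

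Given $X\in\mathcal X$, put $\sigma_k=\mathbb E_{\mathbb Q^0}[X_1\mathbf 1_{\{\kappa=k\}}]$. Then $\sum_k\sigma_k\le1$ and $\mathbb E[X_1|\kappa=k]=\sigma_kg_k$. Choose $j$ with $\sigma_j\le1/N$, and let $x=x_j(1+N/M)$. Since $Kx\le N\theta x_j$, inequality (20) applies to $\zeta_k=Kx\sigma_k$. The claim $\xi^j_\kappa g_\kappa$ is replicable at the cost $\sum_k\xi_k^j\le x$. By Jensen's inequality,
$$\mathbb E[U(KxX_1)]\le\sum_kp_kU(\zeta_kg_k)<\sum_kp_kU(\xi^j_kg_k)\le u(x).$$
So (9) fails. □

## 4. Marginal utilities of finite rank

PROOF OF THEOREM 4. For item 1, let $\phi(x)=\sum_iP_i(\log x)x^{-\gamma_i}$, and take $C\ge1$ with $\phi/C\le U'\le C\phi$. The kernel $\phi(xz)$ is a finite sum of products of a function of $x$ and a function of $z$. Hence, for some $N\ge2$, all matrices (7) built from $\phi$ are singular.

Suppose that an $N\times N$ matrix (7) built from $U'$ has unit diagonal and all other entries below $1/(C^2N)$. The matrix built from $\phi$ with the same parameters is then strictly diagonally dominant, hence invertible. This contradiction proves item 1.

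For item 2, let $U'$ have finite rank with constants $N,\varepsilon$. Put
$$f(t)=\log U'(e^t),\qquad\Delta(s,t)=f(s)+f(t)-2f\Big(\frac{s+t}2\Big),\qquad D=1+\log\frac1\varepsilon.$$
By (11) and monotonicity there is $C_0$ such that
$$|f(t)-f(s)|\le C_0(1+|t-s|).\tag{21}$$
The rank condition excludes two patterns.

(A) There are no $\tau,\ell\in\mathbf R$ and $d>0$ such that $f(\tau+id)\le f(\tau)+\ell id-D$ for all integers $i$ with $0<|i|<N$.

(B) There are no $t_1,\dots,t_N$ such that $\Delta(t_j,t_k)\ge2D$ for all $j\ne k$.

Indeed, the matrices with entries
$$\exp\big[f(\tau+(j-k)d)-f(\tau)-\ell(j-k)d\big]\qquad\text{and}\qquad\exp\big[-\Delta(t_j,t_k)/2\big]$$
have the form (7) and unit diagonal, and $e^{-D}<\varepsilon$.

*Step 1: $f$ is convex up to a logarithmic error.* Let $s<t$, and let $q$ be the affine function that agrees with $f$ at $s$ and $t$. We claim that on $[s,t]$
$$f-q\le E(t-s),\qquad\text{where }\ E(r)=4C_0+36N^2D\log(1+r).\tag{22}$$
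Put
$$H(\tau)=18N^2D\log[(1+\tau-s)(1+t-\tau)]\ge0.$$
Let $\tau$ maximize $f-q-H$ on $[s,t]$, and let $r$ be its distance from the nearer endpoint.

If $r\ge1$, then $H''\le-2N^2D/r^2$ on $[\tau-r,\tau+r]$. With $\ell=q'+H'(\tau)$, this gives
$$f(\tau+z)\le f(\tau)+\ell z-N^2Dz^2/r^2,\qquad|z|\le r,$$
which contradicts (A) for $d=r/N$. So $r<1$, and (21) gives $f(\tau)-q(\tau)\le4C_0$. Hence $f-q\le4C_0+\max H$ on $[s,t]$, and (22) follows.

*Step 2: a bound on $\Delta$.* By (22), $f$ exceeds its greatest convex minorant on $[0,t]$ by at most $E(t)$. For a convex function, the quantity $\Delta(s,t)$ is nonnegative and nonincreasing in $s\le t$. Therefore, for $0\le s'\le s\le t$,
$$\Delta(s,t)\ge-2E(t),\qquad\Delta(s',t)\ge\Delta(s,t)-4E(t).$$

Suppose that there are pairs $s<t$, with $s$ arbitrarily large, such that $\Delta(s,t)\ge4E(t)+2D$. Choose such pairs with $0<s_1<t_1<s_2<t_2<\cdots$. Then $\Delta(t_j,t_k)\ge2D$ for $j<k$, contrary to (B). So the reverse inequality holds whenever $s$ is large. Using (21) for the remaining bounded range of $s$, we find $C_1$ such that
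$$|\Delta(s,t)|\le4E(t)+C_1,\qquad0\le s\le t.\tag{23}$$

*Step 3: the asymptotic slopes.* For $t\ge0$ put $\Lambda_n(t)=2^{-n}[f(2^nt)-f(0)]$. Then
$$\Lambda_n(t)-\Lambda_{n-1}(t)=2^{-n}\Delta(0,2^nt).$$
By (23), $\Lambda_n$ converges locally uniformly to a continuous function $\Lambda$ with $\Lambda(0)=0$, and
$$|f(t)-f(0)-\Lambda(t)|\le\sum_{n\ge1}2^{-n}[4E(2^nt)+C_1]=O(\log(2+t)).\tag{24}$$
Also $2^{-n}\Delta(2^ns,2^nt)\to0$, so $\Lambda(s)+\Lambda(t)=2\Lambda((s+t)/2)$. Thus $\Lambda(t)=-at$ for some $a$.

Properties (21), (A) and (B) are invariant under $t\mapsto-t$. So there is also $b$ with $f(t)=-bt+O(\log(2+|t|))$ for $t\le0$. Applying (22) at the midpoint of $[-t,t]$ and letting $t\to\infty$ gives $a\le b$. Inequality (11) for $I$ says that $U'(Cx)\le U'(x)/2$, so $a>0$. Since $\log(e^{-at}+e^{-bt})$ differs from $\max(-at,-bt)$ by at most $\log2$, item 2 follows.

For item 3, sufficiency follows from item 1. Assume that $U'$ has finite rank, and note that the relative risk aversion at $e^t$ equals $-f'(t)$.

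If it is nondecreasing, then $f$ is concave. By Step 3, $f'(-\infty)=-b\le-a=f'(\infty)$, so $f$ is affine and the risk aversion is constant.

If it is nonincreasing, then $f$ is convex and (22) holds with $E\equiv0$. Steps 2 and 3 then give a bounded error in (24), and likewise on the negative half-line. Hence $U'(x)\asymp x^{-a}+x^{-b}$. □
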